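\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Sparsity and accuracy of non-convex optimization for\\ sampled maximum hands-off control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Concave penalties reproduce the maximum hands-off control of a linear system exactly in continuous time, but they are minimized only after sampling.
This paper asks what remains of the exactness on a grid of step $\Delta\to0$.
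The answer is given for a generic system of order $n\geq2$ and a random initial state whose optimal control has $k>n$ switchings.
First, with probability tending to one, the least number of nonzero samples is exactly $\lceil V/\Delta\rceil$, where $V$ is the continuous-time optimal value.
Second, the global minimizers of a nondecreasing concave penalty attain this number with probability tending to one if and only if the penalty has infinite slope at the origin.
For the $L^1$ penalty the probability tends to $1/n!$.
Third, the exact order of convergence of the minimizers is found.
For every strictly concave penalty it is $(k-1)/(k+n-2)$, which is lower than the first order of the $L^1$ method.
The proofs rest on Diophantine properties of the switching times.
\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{parsity} is now a common design objective in control~\cite{survey}.
A basic example is the maximum hands-off control~\cite{NQN}, which steers a system to the origin with an input of the shortest support.
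It coincides with the $L^1$ optimal control under normality~\cite{NQN}, and general linear systems are treated in~\cite{IK}.
Ikeda~\cite{Ikeda} proved that normality is unnecessary if the $L^1$ norm is replaced by a non-convex penalty, such as the $L^p$ penalty with $0<p<1$, the minimax concave penalty (MCP), the smoothly clipped absolute deviation (SCAD), or the log-sum penalty (LSP).
All these penalties have the same minimizers in continuous time.
For computation, the study~\cite{Ikeda} restricts the input to be constant on intervals of length $\Delta$, and it leaves the selection of the penalty open.

The proof of this equivalence rearranges the input on arbitrary measurable sets, which is impossible on a grid.
Two questions therefore arise.
Is a minimizer of the sampled non-convex problem a sparsest sampled control?
How far is it from the maximum hands-off control?

Existing results do not decide either question.
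The recovery guarantees for $\ell^1$ and $\ell^p$ optimization in~\cite{NOQ,CS} use restricted isometry conditions.
These fail under fast sampling, because the number of equations is fixed while the number of nonzero entries grows like $1/\Delta$.
The study~\cite{MG} gives conditions under which $\ell^1$ optimization fails for structured matrices arising in control.
The study~\cite{FM} shows that $\ell^p$ optimization over a polytope is exact for sufficiently small $p$, but the threshold depends on the data, and hence on $\Delta$.
As for accuracy, first-order estimates are available for convex bang-bang problems~\cite{ABGL}, and convex sparse problems are analyzed in~\cite{SW}.
For a non-convex penalty, the closest result appears to be the error bound of order $1/2$ in~\cite{MN}, which concerns a regularized elliptic problem.

This paper answers both questions for generic systems of order $n\geq2$, on the set of initial states whose optimal control has $k>n$ switchings.
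It gives an exact formula for the least number of nonzero samples (Theorem~\ref{thm:count}), a necessary and sufficient condition for a penalty to attain it (Theorem~\ref{thm:equiv}), and matching upper and lower bounds on the error (Theorem~\ref{thm:order}).
In particular, the $L^p$ penalty is asymptotically exact for every fixed $p\in(0,1)$, whereas the MCP, the SCAD, and the LSP are not.
The error of the $L^p$ penalty is of exact order $\Delta^\gamma$, where
\begin{equation}\label{eq:gamma}
\gamma\triangleq\frac{k-1}{k+n-2}\in\Big(\frac12,1\Big).
\end{equation}
The loss of order occurs because a concave penalty rewards switchings that fall close to grid points, and the minimizer shifts its switchings by many steps to collect this reward.
The size of the shift is governed by a problem of Diophantine approximation.
It is analyzed here with Ax's theorem on exponentials~\cite{Ax} and the nondivergence estimate of Kleinbock and Margulis~\cite{KM}.

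Section~\ref{sec:setting} formulates the problems, and Section~\ref{sec:analysis} proves the three theorems.
Section~\ref{sec:example} applies them to the standard penalties, and Section~\ref{sec:conclusion} states what remains open.

\subsection*{Notations}
For $u:[0,T]\to\R^m$, $\|u\|_{L^1}\triangleq\sum_j\int_0^T|u_j|\,dt$, and $\|u\|_{L^0}$ is the sum of the Lebesgue measures of the sets $\{t:u_j(t)\neq0\}$.
For vectors, $|\cdot|$ is the maximum norm, and $\one$ is the vector of ones.
The length of an interval $I$ is $|I|$.
The notation $Z_N=O_\PP(a_N)$ means that for each $\delta>0$ there is $M$ such that $\PP(|Z_N|\leq Ma_N)\geq1-\delta$ for all large $N$.

\section{Setting of Problems}\label{sec:setting}

\subsection{Maximum Hands-off Control}
Consider the system $\dot x(t)=Ax(t)+Bu(t)$ on $[0,T]$, where $A\in\R^{n\times n}$, $n\geq2$, and $B=[b_1,\dots,b_m]$.
Trajectories play no further role, so $x$ denotes the initial state from now on.
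With $f_j(t)\triangleq-e^{-At}b_j$, the feasible controls that steer $x$ to the origin form the set
\[
\cU(x)\triangleq\Big\{u:[0,T]\to[-1,1]^m:\ \sum_{j=1}^m\int_0^Tf_ju_j\,dt=x\Big\}.
\]

\begin{problem}[maximum hands-off control]\label{prob:cont}
Minimize $\|u\|_{L^0}$ over $\cU(x)$.
\end{problem}

Its optimal value is denoted by $V(x)$.
The following is assumed throughout. It holds for almost every pair $(A,B)$.

\begin{assumption}\label{ass:sys}
\begin{enumerate}
\item[(S1)] The eigenvalues $\lambda_1,\dots,\lambda_n$ of $A$ are linearly independent over $\mathbb{Q}$.
\item[(S2)] Each pair $(A,b_j)$ is controllable.
\item[(S3)] $b_j\neq\pm e^{At}b_{j'}$ for $j\neq j'$ and $|t|\leq T$.
\end{enumerate}
\end{assumption}

For $q\in\R^n$, put $\sigma_j\triangleq q^\top f_j$.
Let $u^q_j(t)$ be the sign of $\sigma_j(t)$ if $|\sigma_j(t)|>1$, and zero otherwise, and put $F(q)\triangleq\sum_j\int_0^Tf_ju_j^q\,dt$.
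Since $A$ is nonsingular, the equation $|\sigma_j(t)|=1$ has finitely many solutions $(j_i,\tau_i)$, $i=1,\dots,k$, with $\tau_i\in[0,T]$.
Define
\[
g_i\triangleq\sigma_{j_i}(\tau_i)f_{j_i}(\tau_i),\qquad\Gamma\triangleq[g_1,\dots,g_k],\qquad\text{so that}\quad q^\top\Gamma=\one^\top.
\]
The vector $q$ is called \emph{regular} if all $\tau_i$ are simple roots lying in $(0,T)$ and $\Gamma$ has rank $n$.
Let $\cX_k$ be the image under $F$ of the regular vectors with $k$ roots.

\begin{lemma}\label{lem:regular}
The sets $\cX_k$, $k\geq n$, are bounded and open, and their union contains almost every $x$ with $\cU(x)\neq\emptyset$.
For $x=F(q)$ with $q$ regular, $u^\ast\triangleq u^q$ is the unique solution to Problem~\ref{prob:cont} and is $L^1$ optimal.
Moreover, $F$ is an analytic diffeomorphism near $q$, each $\tau_i$ is analytic with nonzero gradient, and $\nabla V(x)=q\neq0$.
\end{lemma}
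\begin{IEEEproof}
The argument is standard and is given in Appendix~\ref{app:regular}.
\end{IEEEproof}

This paper fixes $k>n$ with $\cX_k\neq\emptyset$, and $\PP$ denotes the uniform distribution of $x$ on $\cX_k$.

\subsection{Sampled Optimal Control Problems}
Divide $[0,T]$ into $N$ \emph{cells} of length $\Delta=T/N$.
Let $\cU_N(x)$ consist of the controls in $\cU(x)$ that are constant on each cell.
The $mN$ scalar values of such a control are its \emph{samples}.

\begin{problem}[sampled maximum hands-off control]\label{prob:l0}
Minimize the number of nonzero samples over $\cU_N(x)$.
\end{problem}

\begin{problem}[sampled non-convex optimal control]\label{prob:nc}
Minimize $J(u)\triangleq\sum_j\int_0^T\psi(|u_j(t)|)\,dt$ over $\cU_N(x)$.
\end{problem}

Their solution sets are denoted by $\cU_2^\ast$ and $\cU_3^\ast$.

\begin{assumption}\label{ass:psi}
The function $\psi:[0,1]\to[0,1]$ is continuous, concave, nondecreasing, and not linear, with $\psi(0)=0$ and $\psi(1)=1$.
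\end{assumption}

The symbol $\psi'$ means the right derivative, except that $\psi'(1)$ is the left derivative.
The affine end pieces of $\psi$ are described by
\[
\theta_-\triangleq\max\{s:\psi\text{ is affine on }[0,s]\},\qquad
\theta_+\triangleq\min\{s:\psi\text{ is affine on }[s,1]\}.
\]
Then $\theta_-\leq\theta_+$ and $\theta_+>0$. A strictly concave penalty has $(\theta_-,\theta_+)=(0,1)$.
Finally, the integer $K$ and the \emph{phase} $\theta$, both depending on $x$ and $N$, are defined by
\[
V(x)/\Delta=K+\theta,\qquad0\leq\theta<1.
\]

\begin{rmk}
After normalization, Assumption~\ref{ass:psi} covers the six penalties of~\cite[Remark~2]{Ikeda}, provided that $\lambda\leq1/2$ in the $L^1/L^2$ penalty $s-\lambda s^2$.
The program solved in~\cite{Ikeda} splits each sample as $v-w$ with $v,w\in[0,1]$.
It is equivalent to Problem~\ref{prob:nc}, because $\psi(v)+\psi(w)>\psi(|v-w|)$ when $vw>0$.
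\end{rmk}

\section{Analysis}\label{sec:analysis}

\subsection{Local Estimates}
By the Vitali covering theorem, $\cX_k$ is exhausted up to an arbitrarily small measure by finitely many disjoint small balls.
It therefore suffices to prove each result with $\PP$ uniform on a sufficiently small ball $\cB$ centered at an arbitrary $\bar x\in\cX_k$.
This convention is used in the lemmas and proofs below, and $N$ is always large.
Positive constants $c,C$ may depend on the system, $\cB$, and $\psi$. Any further dependence is shown by a subscript.
All events are built from projections of Borel sets and are Lebesgue measurable.

Since $\nabla V\neq0$, the random variable $V$ has a density. Hence, for every interval $I\subset[0,1]$,
\begin{equation}\label{eq:phase}
\PP(\theta\in I)\to|I|,\qquad\PP(\theta\in I\mid x\in\mathcal{Q})\leq C|I|,
\end{equation}
where $\mathcal{Q}\subset\cB$ is any coordinate cube of side $\Delta$.
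The second bound follows by integrating along a coordinate in which the derivative of $V$ is bounded away from zero.
The limit also holds for the fractional part of $\tau_1/\Delta$.

For $u\in\cU(x)$, put $E(u)\triangleq(\|u\|_{L^1}-V(x))/\Delta$.
Because $u$ and $u^\ast$ steer the same state,
\begin{equation}\label{eq:E}
\Delta E(u)=\sum_j\int_0^T\big[(|u_j|-\sigma_ju_j)-(|u_j^\ast|-\sigma_ju_j^\ast)\big]dt.
\end{equation}
The integrand is at least $\big||\sigma_j|-1\big|\,|u_j-u_j^\ast|$, and it is at least $|u_j|$ wherever $\sigma_ju_j\leq0$.
The roots are simple, so the set where $\big||\sigma_j|-1\big|\leq r$ has measure at most $Cr$.
Thus $\|u-u^\ast\|_{L^1}\leq Cr+\Delta E(u)/r$ for all $r>0$, which gives the familiar growth estimate (cf.~\cite{Fel})
\begin{equation}\label{eq:growth}
\|u-u^\ast\|_{L^1}^2\leq C\Delta E(u).
\end{equation}

Define $y=y(x)\in\R^k$ by $y_i=\tau_i$ if $u^\ast_{j_i}$ is switched off at $\tau_i$, and $y_i=-\tau_i$ if it is switched on.
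Choose intervals $W_i$, each a union of cells, such that $W_i$ contains $[\tau_i-c,\tau_i+c]$ and $\sigma_{j_i}$ has constant sign on $W_i$ for all $x\in\cB$.
Intervals that belong to the same input are taken to be disjoint.

For $y'$ near $y$, let $u[y']$ be obtained from $u^\ast$ by moving the switchings to the times $|y'_i|$.
Let $\bar u[y']$ be its average over each cell.
Denote the states steered by these two controls by $\Xi(y')$ and $\Xi_N(y')$.
The map $\Xi$ is smooth, $\Xi(y)=x$, and its Jacobian at $y$ is $\Gamma$.
Averaging affects at most $k$ samples and preserves the integral on each cell, so the continuous map $\Xi_N$ satisfies $|\Xi_N-\Xi|\leq C\Delta^2$.
The sample of $\bar u[y']$ at the $i$th switching has modulus equal to the fractional part of $y_i'/\Delta$, and
\begin{equation}\label{eq:norm}
\|\bar u[y']\|_{L^1}=\|u[y']\|_{L^1}=\one^\top y'+\nu T,
\end{equation}
where $\nu$ is the number of inputs that are active at time $T$.

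\begin{lemma}\label{lem:correct}
Let $\Delta\leq r\leq c$, $v\in\ker\Gamma$, and $|v|\leq r$.
Then there is $y'$ such that $|y'-y-v|\leq Cr^2$, $\bar u[y']\in\cU_N(x)$, and $E(\bar u[y'])\leq Cr^2/\Delta$.
\end{lemma}
\begin{IEEEproof}
Let $\Gamma^\dagger\triangleq\Gamma^\top(\Gamma\Gamma^\top)^{-1}$.
By Taylor's formula, the map $\zeta\mapsto\zeta+x-\Xi_N(y+v+\Gamma^\dagger\zeta)$ sends $\{|\zeta|\leq r\}$ into $\{|\zeta|\leq Cr^2\}$.
It has a fixed point $\zeta$ by Brouwer's theorem. Take $y'=y+v+\Gamma^\dagger\zeta$.
The last bound follows from~\eqref{eq:norm} and $\one^\top v=q^\top\Gamma v=0$.
\end{IEEEproof}

The choice $v=0$, $r=\Delta$ gives a control with $E\leq C\Delta$ and $J\leq V+C\Delta$.
Since $J(u)\geq\|u\|_{L^1}$, it follows from~\eqref{eq:growth} that
\begin{equation}\label{eq:half}
\|u-u^\ast\|_{L^1}\leq C\sqrt\Delta\qquad\text{for all }u\in\cU_3^\ast.
\end{equation}

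\subsection{Sparsest Sampled Controls}
The next task is to move $y$ along $\ker\Gamma$ until all switchings but one are close to the grid.
Put $d\triangleq k-n$ and $\omega\triangleq d/(n-1)$.
Number the switchings so that $g_1,\dots,g_n$ is a basis, and write
\[
[g_{n+1},\dots,g_k]=[g_1,\dots,g_n]\hat Y,\qquad\ker\Gamma=\{(-\hat Y\kappa,\kappa):\kappa\in\R^d\}.
\]
Each column of $\hat Y$ sums to one.
Let $Y=Y(x)$ consist of the first $n-1$ rows of $\hat Y$.
The following lemma says that no other algebraic relation holds.

\begin{lemma}\label{lem:indep}
No nonzero polynomial in the entries of $Y(x)$ vanishes identically on $\cB$.
\end{lemma}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:indep}.
\end{IEEEproof}

For $M\geq1$ and $R>1$, call $x$ \emph{$(M,R)$-good} if each point of $\R^{n-1}$ is within $MR^{-\omega}$ of $z+Y(x)\kappa$ for some $z\in\Z^{n-1}$ and $\kappa\in\Z^d$ with $|\kappa|\leq MR$.

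\begin{lemma}\label{lem:good}
There is $\chi>0$ such that $\PP(x\text{ is not }(M,R)\text{-good})\leq CM^{-\chi}$ for all $M\geq1$ and $R>1$.
\end{lemma}
\begin{IEEEproof}
Consider the following matrix of determinant one:
\[
H_R(x)\triangleq\begin{bmatrix}R^\omega I_{n-1}&0\\0&R^{-1}I_d\end{bmatrix}U_{Y(x)},\qquad
U_Y\triangleq\begin{bmatrix}I_{n-1}&Y\\0&I_d\end{bmatrix}.
\]
The nondivergence estimate of~\cite{KM}, in the form of~\cite[Theorem~2.3 and Corollary~2.4]{Kle}, states the following for analytic $Y$ and small $\cB$.
Let $0<\varrho\leq1$, and suppose that $\sup_{x\in\cB}\|H_R(x)w\|>\varrho$ for every nonzero $w=z_1\wedge\dots\wedge z_j$ with $z_i\in\Z^{k-1}$ and $1\leq j\leq k-2$.
Then, for $0<\varepsilon\leq\varrho$, the lattice $H_R(x)\Z^{k-1}$ has a nonzero vector shorter than $\varepsilon$ with probability at most $C(\varepsilon/\varrho)^{\chi'}$.
Here the norms are Euclidean, and $C,\chi'>0$ do not depend on $R$.

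The hypothesis is checked by a non-planarity argument as in~\cite{BKM}.
Let $w$ be a decomposable real $j$-vector of unit norm, and put $r=\min\{j,n-1\}$.
Let $P_w(Y)$ be the component of $U_Yw$ with $r$ factors in $\R^{n-1}$ and $j-r$ factors in $\R^d$.
For a generic matrix $Y$, the map $[I_{n-1}\ Y]$ has rank $r$ on the subspace represented by $w$, and then $P_w(Y)\neq0$.
By Lemma~\ref{lem:indep} and the compactness of the set of such $w$, there is $\varrho\in(0,1]$ with $\sup_{\cB}\|P_w(Y(x))\|>\varrho$ for all of them.
The diagonal matrix multiplies this component by $R^{\omega r-(j-r)}\geq1$, and nonzero integer $j$-vectors have norm at least one.
Hence the hypothesis holds with $\varrho$ independent of $R$.

If the lattice has no nonzero vector shorter than $\varepsilon$, Minkowski's second theorem bounds its covering radius by $M=C\varepsilon^{2-k}$.
Approximating the points $(R^\omega a,0)$, $a\in\R^{n-1}$, then shows that $x$ is $(M,R)$-good.
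The claim follows with $\chi=\chi'/(k-2)$.
\end{IEEEproof}

The cost of a control is measured below by
\[
G(u)\triangleq J(u)/\Delta-K-\psi(\theta).
\]

\begin{lemma}\label{lem:construct}
There is a constant $C_0$ with the following property.
Let $x$ be $(M,R)$-good and $MR\leq Q\leq c/\Delta$.
Put $\rho\triangleq C_0(MR^{-\omega}+\Delta Q^2)$, and suppose that $k\rho<\theta<1-k\rho$.
Then there are $u^-,u^+\in\cU_N(x)$ with $E(u^\pm)\leq C\Delta Q^2$ such that:
\begin{enumerate}
\item[(a)] $u^-$ has exactly $K+1$ nonzero samples, all of modulus at least $\theta$. Moreover, $G(u^-)\leq k\rho/\theta$ and $\|u^--u^\ast\|_{L^1}\geq\Delta Q$.
\item[(b)] If $\psi'(0)<\infty$, then $G(u^+)\leq\psi'(0)E(u^+)+2k\rho\,(\psi'(0)-\psi'(\theta))$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Take any $w\in\R^k$ with $\one^\top w=\theta$, and put $v^0\triangleq y/\Delta-w$.
By~\eqref{eq:norm}, $\one^\top v^0=K-\nu N$.
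Choose $\kappa^0\in[3Q,3Q+1]^d$ so that $v^0_{n+l}+\kappa^0_l\in\Z$ for all $l$.
Since $x$ is good, there is $\kappa\in\kappa^0+\Z^d$ with $|\kappa-\kappa^0|\leq Q$ such that $(v^0_i)_{i<n}-Y\kappa$ is within $MR^{-\omega}$ of $\Z^{n-1}$.
Put $v\triangleq(-\hat Y\kappa,\kappa)$.
As $\one^\top v=0$, the vector $v^0+v$ is within $nMR^{-\omega}$ of some $z\in\Z^k$ with $\one^\top z=K-\nu N$.

Apply Lemma~\ref{lem:correct} to $\Delta v$ with $r=C\Delta Q$.
For large $C_0$, it gives $\bar u[y']\in\cU_N(x)$ with $E\leq C\Delta Q^2$ and
\[
|y'/\Delta-z-w|<\rho.
\]
Integration over $W_k$ shows that $\|\bar u[y']-u^\ast\|_{L^1}\geq y_k'-y_k\geq2\Delta Q-C\Delta^2Q^2\geq\Delta Q$.

For $u^-$, take $w=(\theta+(k-1)\rho,-\rho,\dots,-\rho)$.
One modulus then lies in $(\theta,\theta+k\rho)$, and $k-1$ moduli lie in $(1-2\rho,1)$.
By~\eqref{eq:norm}, $K-k+1$ moduli equal one, and the others vanish.
Thus $G(u^-)\leq\psi(\theta+k\rho)-\psi(\theta)\leq k\rho/\theta$ by concavity.

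For $u^+$, take $w=(\theta-(k-1)\rho,\rho,\dots,\rho)$.
Then $K$ moduli equal one, those at the switchings $2,\dots,k$ have a sum $b\leq2k\rho$, and that at the first switching is $\theta+E(u^+)-b$.
Concavity gives $G(u^+)\leq\psi'(0)b+\psi'(\theta)(E(u^+)-b)$, which implies~(b).
\end{IEEEproof}

\begin{theorem}[least number of samples]\label{thm:count}
With probability tending to one as $N\to\infty$, the optimal value of Problem~\ref{prob:l0} is $\lceil V(x)/\Delta\rceil$.
Moreover, $\min_{u\in\cU_2^\ast}\|u-u^\ast\|_{L^1}=O_\PP(\Delta)$.
\end{theorem}
\begin{IEEEproof}
Any $u\in\cU_N(x)$ has at least $\|u\|_{L^1}/\Delta\geq V/\Delta$ nonzero samples.
Given $\delta>0$, fix $M$ so that the bound in Lemma~\ref{lem:good} is at most $\delta$.
Then fix $R$ with $C_0MR^{-\omega}\leq\delta/(2k)$, and take $Q=MR$.
For large $N$, $k\rho<\delta$.
By~\eqref{eq:phase}, the control $u^-$ exists with probability at least $1-3\delta-o(1)$.
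It has $K+1=\lceil V/\Delta\rceil$ nonzero samples, and $\|u^--u^\ast\|_{L^1}\leq CQ\Delta$ by~\eqref{eq:growth}.
\end{IEEEproof}

Theorem~\ref{thm:count} also determines the performance of the convex method.

\begin{proposition}\label{prop:l1}
Let $u^1$ minimize $\|u\|_{L^1}$ over $\cU_N(x)$, with ties broken lexicographically in the samples.
Then $\|u^1-u^\ast\|_{L^1}=O_\PP(\Delta)$ and $\PP(u^1\in\cU_2^\ast)\to1/n!$.
\end{proposition}
\begin{IEEEproof}
Lemma~\ref{lem:correct} gives $E(u^1)\leq C\Delta$, and the first claim follows from~\eqref{eq:growth}.

Let the \emph{pattern} of a control record which of the sets $\{-1\}$, $(-1,0)$, $\{0\}$, $(0,1)$, $\{1\}$ contains each sample.
The feasible directions and the directional derivatives of the cost depend only on the pattern.
By convexity, so does the property of being the lexicographic minimizer for the state that the control steers.
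At such a minimizer, the constraint columns of the non-integer samples are linearly independent, since otherwise one of two opposite directions would improve it.
Patterns with fewer than $n$ non-integer samples account for a null set of states.

Hence $\cB$ is covered, up to a null set, by disjoint parallelepipeds of diameter $O(\Delta)$.
On each of them, the $n$ non-integer moduli $a_1,\dots,a_n$ of $u^1$ are affine coordinates ranging over $(0,1)^n$.
Thus $\Sigma\triangleq\sum_i(1-a_i)$ satisfies $\PP(\Sigma<1)\to1/n!$.
The number of nonzero samples is the integer $K+\theta+E(u^1)+\Sigma$.
When $0<\theta<1-C\Delta$, it equals $K+1$ exactly when $\Sigma<1$.
Theorem~\ref{thm:count} now gives the second claim.
\end{IEEEproof}

\subsection{Sparsity of the Sampled Non-convex Optimal Controls}
Three lemmas are needed for the main theorem. The first describes the controls of low cost.
Suppose that $\theta>0$, and list the moduli of the samples of $u\in\cU_N(x)$ as $a_1\geq a_2\geq\cdots$.
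Put
\[
s\triangleq a_{K+1}>0,\qquad\alpha\triangleq\sum_{i\leq K}(1-a_i),\qquad\beta\triangleq\sum_{i>K+1}a_i,\qquad D\triangleq\alpha+|s-\theta|+\beta.
\]
Note that $0\leq E=s-\theta+\beta-\alpha\leq D$, and that $\beta=0$ implies $u\in\cU_2^\ast$.

\begin{lemma}\label{lem:stable}
\begin{enumerate}
\item[(a)] $G\geq\psi'(1)E\geq0$. If $s\geq\theta$, then $\beta\leq CG$. If $s\leq\theta$, then $E\leq G$.
\item[(b)] Let $\eta>0$. If $s\geq\theta$ and $\theta\leq\theta_+-\eta$, or if $s\leq\theta$ and $\theta\geq\theta_-+\eta$, then $D\leq C_\eta G$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The chord slopes $\ell(t)\triangleq\psi(t)/t$ and $h(t)\triangleq(1-\psi(t))/(1-t)$, with $h(1)\triangleq\psi'(1)$, are nonincreasing.
They satisfy $\ell\geq1\geq h\geq\psi'(1)$ and
\[
\ell(t)-h(t)=\frac{\psi(t)-t}{t(1-t)}\geq2\psi(1/2)-1>0.
\]
By concavity, $\psi(a)\geq\ell(s)a$ for $a\leq s$, and $\psi(a)\geq1-h(s)(1-a)$ for $a\geq s$.
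Therefore,
\begin{align}
G&\geq\psi(s)-\psi(\theta)+\ell(s)\beta-h(s)\alpha\nonumber\\
&=(1-\theta)(h(\theta)-h(s))+(\ell(s)-h(s))\beta+h(s)E\label{eq:G1}\\
&=\theta(\ell(s)-\ell(\theta))+(\ell(s)-h(s))\alpha+\ell(s)E.\label{eq:G2}
\end{align}
All terms of~\eqref{eq:G1} are nonnegative if $s\geq\theta$, and all terms of~\eqref{eq:G2} are nonnegative if $s\leq\theta$.
This proves~(a).

The function $-(1-t)^2h'(t)=\psi(t)+(1-t)\psi'(t)-1$ is nonincreasing, and it is positive for $t<\theta_+$.
In the first case of~(b), this gives $h(\theta)-h(s)\geq c_\eta\min\{s-\theta,\eta/2\}$.
Hence $s-\theta\leq C_\eta G$ by~\eqref{eq:G1}, and the claim follows from $D\leq2(s-\theta+\beta)$.
Likewise, $-t^2\ell'(t)=\psi(t)-t\psi'(t)$ is nondecreasing, and it is positive for $t>\theta_-$.
In the second case, \eqref{eq:G2} thus bounds $\theta-s$, $\alpha$, and $E$ by $C_\eta G$, and $D=2(\alpha+\theta-s)+E$.
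\end{IEEEproof}

The second lemma shows that a control with small $D$ is rarely available close to $u^\ast$.

\begin{lemma}\label{lem:rare}
Let $I\subset[0,1]$ be an interval, $0<\varepsilon\leq|I|$, and $1\leq R\leq1/\Delta$.
The probability that $\theta\in I$ and some $u\in\cU_N(x)$ has $D\leq\varepsilon$ and $\|u-u^\ast\|_{L^1}\leq R\Delta$ is at most $C|I|R^d\varepsilon^{n-1}$.
\end{lemma}
\begin{IEEEproof}
For such $u$, put $v_i\triangleq\int_{W_i}(|u_{j_i}|-|u_{j_i}^\ast|)\,dt$.
Then $|v|\leq R\Delta$, and $|v|^2\leq C\Delta\varepsilon$ by~\eqref{eq:growth}.
Make three changes in the identity $\sum_j\int_0^Tf_j(u_j-u_j^\ast)\,dt=0$.
\begin{itemize}
\item For each input $j$, discard the integral outside its intervals $W_i$. There $\big||\sigma_j|-1\big|\geq c$.
\item On $W_i$, replace $f_{j_i}(t)$ by $f_{j_i}(\tau_i)$. There $\big||\sigma_{j_i}(t)|-1\big|\geq c|t-\tau_i|$.
\item On $W_i$, replace $u_{j_i}$ by $\sigma_{j_i}(\tau_i)|u_{j_i}|$. This matters only where $\sigma_{j_i}u_{j_i}<0$.
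\end{itemize}
By the bounds on the integrand of~\eqref{eq:E}, each change causes an error of at most $C\Delta E\leq C\Delta\varepsilon$.
The resulting expression is $\Gamma v$.
Hence $|\Gamma v|\leq C\Delta\varepsilon$, and Taylor's formula gives $|\Xi(y+v)-x|\leq C\Delta\varepsilon$.

Modulo one, $(y_i+v_i)/\Delta$ is the sum of the moduli of the samples of $u_{j_i}$ in $W_i$.
A total change of $D$ turns one modulus into $\theta$ and all others into $0$ or $1$.
Thus $(y+v)/\Delta$ is within $\varepsilon$ of $z+\theta\mathbf{e}$, where $z\in\Z^k$ and $\mathbf{e}$ is a coordinate vector or zero.
Consequently, $x$ lies within $C\Delta\varepsilon$ of the curve $\{\Xi(\Delta z+\Delta t\mathbf{e}):t\in I\}$.
This neighborhood has volume at most $C\Delta^n|I|\varepsilon^{n-1}$.

Finally, $\Delta z$ is within $CR\Delta$ of $y(\cB)$, which can be covered by $C(R\Delta)^{-n}$ balls of radius $R\Delta$.
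So at most $C(R\Delta)^{-n}R^k$ pairs $(z,\mathbf{e})$ occur. Summing the volumes proves the claim.
\end{IEEEproof}

The third lemma excludes very small samples.
It is a probabilistic counterpart of the lower bounds on nonzero entries in $\ell^p$ regularization~\cite{CXY}, in the spirit of the gap estimates of smoothed analysis~\cite{BV}.

\begin{lemma}\label{lem:small}
Let $0<\delta<1$ and $\psi'(\delta)>0$.
The probability that some $u\in\cU_3^\ast$ has a sample with modulus in $(0,\delta]$ is at most $C/\psi'(\delta)$, uniformly in $\delta$ and large $N$.
\end{lemma}
\begin{IEEEproof}
Let $\Omega(x)\in[0,mT]$ be the optimal value of Problem~\ref{prob:nc}. It is lower semicontinuous by compactness.
Take $u\in\cU_3^\ast$.
For a nonzero sample $u_\iota$ of the $j$th input, let $\hat g_\iota$ be the mean of $f_j$ over its cell, multiplied by the sign of $u_\iota$.
Then $x=\Delta\sum_\iota|u_\iota|\hat g_\iota$.

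By~\eqref{eq:half}, for each $i\leq n$ there is a nonzero sample $\iota_i$ of input $j_i$, within $C\sqrt\Delta$ of $\tau_i$, whose sign is $\sigma_{j_i}(\tau_i)$.
So $\hat g_{\iota_i}$ is close to $g_i(\bar x)$.
The convex cone generated by $\hat g_{\iota_1},\dots,\hat g_{\iota_n}$ therefore contains a fixed ball around $\bar g\triangleq\sum_{i\leq n}g_i(\bar x)$.
Hence there is a constant $c_1>0$ such that, for every nonzero sample $\iota$,
\[
\bar g=c_1\hat g_\iota+\sum_{i\leq n}w_i\hat g_{\iota_i}\qquad\text{with }w_i\geq0.
\]
For small $t>0$, decrease the moduli of these samples by $c_1t/\Delta$ and $w_it/\Delta$.
The new control belongs to $\cU_N(x-t\bar g)$.
Its cost is at most $\Omega(x)$, and at most $\Omega(x)-c_1\psi'(\delta)t$ if $|u_\iota|\leq\delta$.

Now restrict $\Omega$ to a chord of $\cB$ in the direction $-\bar g$, and view it as a function of $t$.
It is nonincreasing.
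Indeed, for $t_0<t_1$, the set $\{t\in[t_0,t_1]:\Omega(t)\leq\Omega(t_0)\}$ is closed, and the above step shows that its maximum is $t_1$.
The derivative thus exists almost everywhere and has integral at least $-mT$.
On the event in question it is at most $-c_1\psi'(\delta)$.
So the event has measure at most $mT/(c_1\psi'(\delta))$ on each chord, and Fubini's theorem finishes the proof.
\end{IEEEproof}

The two terms of $\rho$ in Lemma~\ref{lem:construct} balance at $R_N\triangleq\Delta^{\gamma-1}$.
Indeed, by~\eqref{eq:gamma},
\[
\varepsilon_N\triangleq\Delta^{2\gamma-1}=R_N^{-\omega}=\Delta R_N^2\to0,\qquad R_N^d\varepsilon_N^{n-1}=1,\qquad R_N\to\infty.
\]
Lemma~\ref{lem:good}, \eqref{eq:phase}, and Lemma~\ref{lem:construct}(a) with $R=R_N$ and $Q=MR_N$ give
\begin{equation}\label{eq:minG}
\min_{u\in\cU_N(x)}G(u)=O_\PP(\varepsilon_N).
\end{equation}

\begin{theorem}[exactness after sampling]\label{thm:equiv}
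Under Assumptions~\ref{ass:sys} and~\ref{ass:psi}, the following holds as $N\to\infty$.
\begin{enumerate}
\item[(i)] If $\psi'(0)=\infty$, then $\PP(\emptyset\neq\cU_3^\ast\subset\cU_2^\ast)\to1$.
\item[(ii)] If $\psi'(0)<\infty$, then $\liminf\PP(\cU_3^\ast\cap\cU_2^\ast=\emptyset)>0$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(i) Here $\theta_-=0$.
By Lemma~\ref{lem:stable}, \eqref{eq:phase}, and~\eqref{eq:minG}, the largest value of $\beta$ on $\cU_3^\ast$ is $O_\PP(\varepsilon_N)$.
It is therefore at most $\sqrt{\varepsilon_N}$ with probability tending to one.
By Lemma~\ref{lem:small}, with probability tending to one, no $u\in\cU_3^\ast$ has a modulus in $(0,\sqrt{\varepsilon_N}]$.
When both events occur, every $u\in\cU_3^\ast$ has $\beta=0$ and belongs to $\cU_2^\ast$.

(ii) Let $I=[\eta,2\eta]$ with $0<\eta\leq\theta_+/4$.
The parameters $\xi$, $M$, $t$, $\eta$ are fixed below in this order, and the constants do not depend on them.

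First, the cost of a sparsest control is bounded from below.
By Theorem~\ref{thm:count}, outside an event of probability $o(1)$, every $u\in\cU_2^\ast$ has $\beta=0$ and hence $s\geq\theta$.
If $\theta\in I$, then $\theta\leq\theta_+/2$, and Lemma~\ref{lem:stable}(b) gives $D\leq C_1G$.
For $0<\xi\leq1$, the inequality $D\leq\xi\varepsilon_N$ implies $\|u-u^\ast\|_{L^1}\leq CR_N\Delta$ by~\eqref{eq:growth}.
By Lemma~\ref{lem:rare}, it occurs together with $\theta\in I$ with probability at most $C\eta\xi^{n-1}$.
Fix $\xi$ so that this is at most $\eta/4$.
Outside these events, $\theta\in I$ implies
\begin{equation}\label{eq:costly}
G(u)>\xi\varepsilon_N/C_1\qquad\text{for all }u\in\cU_2^\ast.
\end{equation}

Next, a cheaper control is constructed.
Let $0<t\leq1$ and $R=tR_N$.
Since $Y$ is Lipschitz and $\Delta R=o(R^{-\omega})$, every point of $\cB$ within $\Delta$ of an $(M,R)$-good point is $(2M,R)$-good.
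Tile $\R^n$ by cubes of side $\Delta$.
If a cube in $\cB$ contains a point that is not $(2M,R)$-good, then it contains no $(M,R)$-good point.
Lemma~\ref{lem:good} and the second part of~\eqref{eq:phase} thus give
\[
\PP\big(\theta\in I,\ x\text{ is not }(2M,R)\text{-good}\big)\leq C\eta M^{-\chi}+o(1).
\]
Fix $M$ so that the first term is at most $\eta/4$.
With probability at least $\eta/2-o(1)$, the bound~\eqref{eq:costly} holds and Lemma~\ref{lem:construct}(b) applies with $2M$ in place of $M$ and $Q=2MR$.
It yields
\[
G(u^+)\leq C\big[M^2t^2+(\psi'(0)-\psi'(2\eta))(Mt^{-\omega}+M^2t^2)\big]\varepsilon_N.
\]
Since $\psi'(2\eta)\to\psi'(0)$ as $\eta\to0$, one can fix $t$ and then $\eta$ so that the right side is below $\xi\varepsilon_N/C_1$.
Then no element of $\cU_2^\ast$ solves Problem~\ref{prob:nc}.
\end{IEEEproof}

\subsection{Order of Convergence}
The order depends on the piece of $\psi$ in which the phase falls. Define
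\[
r(\theta)\triangleq
\begin{cases}
\dfrac{k-1}{k+n-2},&\text{if }\theta_-<\theta<\theta_+,\\[2mm]
1/2,&\text{if }\theta>\theta_+\text{ and }\psi'(1)=0,\\
1,&\text{otherwise}.
\end{cases}
\]

\begin{theorem}[exact order]\label{thm:order}
Under Assumptions~\ref{ass:sys} and~\ref{ass:psi}, for each $\delta>0$ there is $C_\delta$ such that, for all large $N$, with probability at least $1-\delta$,
\[
C_\delta^{-1}\Delta^{r(\theta)}\leq\max_{u\in\cU_3^\ast}\|u-u^\ast\|_{L^1}\leq C_\delta\Delta^{r(\theta)}.
\]
Unless $r(\theta)=1/2$, the lower bound holds for every $u\in\cU_3^\ast$.
In particular, for a strictly concave penalty, all minimizers have an error of exact order $\Delta^\gamma$ in probability.
\end{theorem}
\begin{IEEEproof}
Each event discarded below can be given an arbitrarily small probability by the choice of constants.
First discard the event that $\theta$ is within $\eta$ of $0$, $\theta_-$, $\theta_+$, or $1$.

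Suppose that $\theta_-<\theta<\theta_+$.
By~\eqref{eq:minG} and Lemma~\ref{lem:stable}(b), after discarding an event, all $u\in\cU_3^\ast$ satisfy $E\leq D\leq M_1\varepsilon_N$ with a constant $M_1$.
Then~\eqref{eq:growth} gives $\|u-u^\ast\|_{L^1}^2\leq CM_1\Delta^{2\gamma}$.
By Lemma~\ref{lem:rare} with $I=[0,1]$ and $R=tR_N$, the probability that one of these controls is within $t\Delta^\gamma$ of $u^\ast$ is at most $Ct^dM_1^{n-1}$.
Taking $t$ small proves the lower bound.

For the other phases, fix $M$ large and then $R$ with $C_0MR^{-\omega}\leq\eta/(2k)$.
Discard the states that are not $(M,R)$-good.
Lemma~\ref{lem:construct} then applies for every $Q\geq MR$ with $C_0\Delta Q^2<\eta/(2k)$.

If $\theta<\theta_-$, take $Q=MR$.
Since $\psi'(\theta)=\psi'(0)$, Lemma~\ref{lem:construct}(b) gives $G(u^+)\leq CQ^2\Delta$.
Lemma~\ref{lem:stable} gives $E\leq C_\eta G$ both for $s\leq\theta$ and for $s\geq\theta$.
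Thus $E=O(\Delta)$ on $\cU_3^\ast$, and the error is $O(\Delta)$ by~\eqref{eq:growth}.

If $\theta>\theta_+$, the $K+1$ nonzero moduli of $u^-$ lie in $[\theta,1]$, where $\psi$ is affine.
Hence $G(u^-)=\psi'(1)E(u^-)$.
When $\psi'(1)>0$, take $Q=MR$.
Lemma~\ref{lem:stable}(a) shows that $E\leq E(u^-)=O(\Delta)$ on $\cU_3^\ast$, so the error is again $O(\Delta)$.
When $\psi'(1)=0$, take $Q=t/\sqrt\Delta$ with $C_0t^2<\eta/(2k)$.
Then $G(u^-)=0$, so $u^-\in\cU_3^\ast$, and $\|u^--u^\ast\|_{L^1}\geq t\sqrt\Delta$.
The matching upper bound is~\eqref{eq:half}.

It remains to prove the lower bound of order one.
On the cell containing $\tau_1$, any constant differs from $u^\ast_{j_1}$ by at least $\Delta\operatorname{dist}(\tau_1/\Delta,\Z)$ in $L^1$.
The fractional part of $\tau_1/\Delta$ is asymptotically uniform, which gives the bound.
\end{IEEEproof}

\begin{rmk}[selection of the penalty]\label{rmk:design}
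No penalty in the class is both exact and first-order accurate in probability, because $\psi'(0)=\infty$ forces $\theta_-=0<\theta_+$.
The two goals can nevertheless be nearly reconciled.
Take $s^p$ on $[0,\eta]$, continue it by its tangent line, and normalize.
The minimizers are then sparsest with probability tending to one, and their order is one for all phases $\theta>\eta$.
\end{rmk}

\begin{rmk}
The condition $k>n$ cannot be removed from Theorem~\ref{thm:count}.
If $\theta\geq1-\eta$, a control with $K+1$ nonzero samples has $D\leq2\eta$.
The proof of Lemma~\ref{lem:rare} is valid for $k=n$.
With $I=[1-2\eta,1]$ and $R=1/\Delta$, it bounds the probability that $\theta\geq1-\eta$ and such a control exists by $C\eta^n$.
For small $\eta$ this is less than $\eta$, so the formula $\lceil V/\Delta\rceil$ fails on $\cX_n$ with probability bounded away from zero.
\end{rmk}

\section{Example}\label{sec:example}

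Consider the damped oscillator
\[
A=\begin{bmatrix}-a&1\\-1&-a\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad a>0,\qquad T=2\pi.
\]
Its eigenvalues are $-a\pm\sqrt{-1}$, so Assumption~\ref{ass:sys} holds.
For $q=[0,-b]^\top$, the switching function is $be^{at}\cos t$.
If $b$ is large, its modulus crosses one exactly four times, always transversally.
The vectors $g_i$ have distinct Euclidean norms and lie on the line $q^\top g=1$, so they span $\R^2$.
Hence $\cX_4\neq\emptyset$ and $\gamma=3/4$.
Table~\ref{tab} lists the conclusions on $\cX_4$, with penalty parameters taken from~\cite{Ikeda}.
All these penalties give the same control in continuous time.

\begin{table}[ht]
\centering
\caption{Sampled optimal controls of the damped oscillator as $\Delta\to0$}\label{tab}
\begin{tabular}{llll}
\hline
Penalty&$(\theta_-,\theta_+)$&Probability of being sparsest&Order of the largest error\\
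\hline
$L^1$ (lexicographic)&--&tends to $1/2$&$1$\\
$L^p$, $0<p<1$&$(0,1)$&tends to $1$&$3/4$\\
LSP, $L^1/L^2$ ($\lambda=0.1$)&$(0,1)$&bounded away from $1$&$3/4$\\
MCP&$(0,1/2)$&bounded away from $1$&$3/4$, then $1/2$, as $\theta$ increases\\
SCAD&$(1/4,3/4)$&bounded away from $1$&$1$, then $3/4$, then $1/2$\\
Capped $L^1$&$(1/2,1/2)$&bounded away from $1$&$1$, then $1/2$\\
Remark~\ref{rmk:design}&$(0,\eta)$&tends to $1$&$3/4$, then $1$\\
\hline
\end{tabular}
\end{table}

The order $\gamma$ can be arbitrarily close to $1/2$.
Take a single-input system of odd order $n\geq3$ with real eigenvalues that satisfies Assumption~\ref{ass:sys}.
Real exponentials form a Chebyshev system, so some $q^\top f_1$ has exactly $(n+1)/2$ zeros in $[0,T]$, all simple and interior.
A large multiple of $q$ is then regular with $k=n+1$, and $\gamma=n/(2n-1)$.

\section{Conclusion}\label{sec:conclusion}

This paper has shown that penalties which are equivalent in continuous time behave differently on arbitrarily fine grids.
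The slope at the origin decides whether the minimizers are sparsest, and the affine end pieces decide the order of convergence.
For strictly concave penalties, the order depends only on the state dimension and the number of switchings.

The results concern global minimizers, and they do not describe the stationary points returned by a local algorithm.
Initial states with exactly $n$ switchings remain to be analyzed.
So do systems with rationally dependent eigenvalues, such as the double integrator in~\cite{Ikeda}.

\appendices
\section{Proof of Lemma~\ref{lem:regular}}\label{app:regular}

For all but finitely many $t$, $u_j^q(t)$ is the unique minimizer of $|a|-\sigma_j(t)a$ over $a\in[-1,1]$.
So $u^q$ is the unique $L^1$ optimal control for $F(q)$.
Since $\|u\|_{L^0}\geq\|u\|_{L^1}$, with equality for $u^q$, it is also the unique solution to Problem~\ref{prob:cont}.

If all roots are simple and interior, the implicit function theorem shows that they are analytic in $q$, with
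\[
\nabla_qy_i=\frac{g_i}{|\dot\sigma_{j_i}(\tau_i)|},\qquad\frac{\partial F}{\partial q}=\sum_{i=1}^k\frac{g_ig_i^\top}{|\dot\sigma_{j_i}(\tau_i)|}.
\]
This Jacobian is nonsingular exactly when $q$ is regular.
In that case $dV=\one^\top dy=q^\top\Gamma\,dy=q^\top dx$.
The local assertions follow.

The states with $\cU(x)\neq\emptyset$ form a bounded convex set, whose boundary is a null set.
At an interior point $x$, the convex $L^1$ value function has a subgradient $q$.
An $L^1$ optimal control for $x$ then minimizes $\sum_j\int_0^T(|u_j|-\sigma_ju_j)\,dt$ over all controls with values in $[-1,1]^m$.
Hence it equals $u^q$, and $x=F(q)$.

It remains to show that the non-regular vectors have a null image.
For those whose roots are simple and interior, this is Sard's theorem.
The others form a null set, since each ray from the origin contains finitely many of them.
Finally, $F$ maps null sets to null sets.
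Indeed, each root of $\sigma_j\mp1$ is a simple root of that function or of one of its derivatives, and so it is given by one of countably many locally defined analytic functions of $q$.
Thus $F$ agrees at every point with one of countably many analytic maps.

\section{Proof of Lemma~\ref{lem:indep}}\label{app:indep}

All quantities are regarded as complex-valued analytic functions of $q$ on a ball.
Ax's theorem~\cite[Theorem~3]{Ax} states that, if such functions $h_1,\dots,h_r$ are linearly independent over $\mathbb{Q}$ modulo constants, then
\begin{equation}\label{eq:Ax}
\operatorname{trdeg}_{\mathbb{C}}\mathbb{C}(h_1,\dots,h_r,e^{h_1},\dots,e^{h_r})\geq r+\operatorname{rank}(\partial h_i/\partial q_l),
\end{equation}
where the rank is the generic rank.

By~(S1), the eigenvalues are distinct and nonzero.
Write $A=P\Lambda P^{-1}$ with $\Lambda$ diagonal, and put $\hat q\triangleq P^\top q$ and $X_i\triangleq P^{-1}g_i$.
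By~(S2), the entries of $X_i$ are $X_{il}=c_{il}e^{-\lambda_l\tau_i}$ with constants $c_{il}\neq0$. Also, $\hat q^\top X_i=1$.
Call $S\subset\{1,\dots,k\}$ \emph{free} if the functions $\lambda_l\tau_i$ $(i\in S,\ l\leq n)$ are linearly independent over $\mathbb{Q}$ modulo constants.

\emph{Step 1. If $S$ is free, the functions $\hat q_1,\dots,\hat q_n$, $\tau_i$, and $X_{il}$ $(i\in S,\ l<n)$ are algebraically independent.}

Let $\varrho$ be the generic rank of the differentials $d\tau_i$, $i\in S$.
By~\eqref{eq:Ax}, the field generated by $\tau_i$ and $X_i$, $i\in S$, has transcendence degree at least $n|S|+\varrho$.
Choose $n-\varrho$ coordinates of $q$ whose differentials span the whole space together with the $d\tau_i$.
If a function is algebraic over a field, its differential lies in the span of the differentials of the generators.
So each chosen coordinate raises the transcendence degree by one.
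The field generated by $\hat q$, $\tau_i$, and $X_i$, $i\in S$, thus has transcendence degree at least $n|S|+n$.
Since $\hat q^\top X_i=1$, it is generated by the $n|S|+n$ listed functions, which must be independent.

\emph{Step 2. The set $\{1,\dots,k\}$ is free.}

Otherwise, take a minimal set $S$ that is not free.
Then $\sum_{i\in S}\mu_i\tau_i$ is constant, where $\mu_i=\sum_lr_{il}\lambda_l$ with integers $r_{il}$ that are not all zero.
By minimality and~(S1), every $\mu_i$ is nonzero.
Put $Z_i\triangleq X_i/(\hat q^\top\Lambda X_i)$. The denominator is nonzero because the root $\tau_i$ is simple.
Differentiating $\hat q^\top X_i=1$ gives $d\tau_i=Z_i^\top d\hat q$.
Therefore,
\begin{equation}\label{eq:Z}
\sum_{i\in S}\mu_iZ_i=0,\qquad\hat q^\top\Lambda Z_i=1,\qquad X_i=\frac{Z_i}{\hat q^\top Z_i}.
\end{equation}
The first two relations give $\sum_i\mu_i=0$, and so $|S|\geq2$.

Suppose that $S=\{i,i'\}$.
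Then $Z_i=Z_{i'}$, and hence $g_i=g_{i'}$.
If $j_i\neq j_{i'}$, this contradicts~(S3).
If $j_i=j_{i'}$, then $\tau_i\neq\tau_{i'}$ and $e^{2\lambda_l(\tau_i-\tau_{i'})}=1$ for all $l$.
So $\lambda_1/\lambda_2$ is rational, which contradicts~(S1).

Suppose that $|S|\geq3$.
Fix $i_0\in S$, and put $S'\triangleq S\setminus\{i_0\}$ and $\mathbb{K}\triangleq\mathbb{C}(\hat q)$.
The set $S'$ is free, and $\mathbb{K}(Z_i)=\mathbb{K}(X_i)$.
By Step~1, the functions $Z_{il}$ $(i\in S',\ l<n)$ are therefore the variables of a polynomial ring over $\mathbb{K}$.
They form one block for each $i\in S'$.
By~\eqref{eq:Z}, the functions
\begin{equation}\label{eq:forms}
Z_{i1},\ \dots,\ Z_{in},\ \hat q^\top Z_i\qquad(i\in S)
\end{equation}
are polynomials of degree at most one in this ring.

These polynomials are nonconstant and pairwise non-proportional.
To see this, note that the $n$ coordinate forms on $\mathbb{K}^n$ and the forms $\hat q^\top Z$ and $\hat q^\top\Lambda Z$ are pairwise non-proportional, because $n\geq2$ and the eigenvalues are distinct and nonzero.
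A linear form is determined by its restriction to the hyperplane $\hat q^\top\Lambda Z=1$.
Hence the first $n+1$ forms are nonconstant and pairwise non-proportional on that hyperplane.
For $i\in S'$, the vector $Z_i$ parametrizes the hyperplane, and its polynomials involve only the $i$th block.
The vector $Z_{i_0}$ is an affine combination of the $Z_i$, $i\in S'$, with nonzero coefficients.
Its $n+1$ polynomials are thus pairwise non-proportional too, and each of them involves every block.
Since there are at least two blocks, the assertion follows.

On the other hand, exponentiating the relation among the $\tau_i$ shows that
\[
\prod_{i\in S}\prod_{l=1}^nX_{il}^{r_{il}}=\prod_{i\in S}\Big[(\hat q^\top Z_i)^{-\sum_lr_{il}}\prod_{l=1}^nZ_{il}^{r_{il}}\Big]
\]
is a nonzero constant.
The polynomials~\eqref{eq:forms} are pairwise non-associate irreducible elements, so unique factorization forces all $r_{il}$ to vanish.
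This is a contradiction.

\emph{Step 3. The entries of $Y$ are algebraically independent.}

By Steps~1 and~2, $\mathbb{C}(\hat q,X_1,\dots,X_k)$ has transcendence degree $n+(n-1)k$.
Recall that $[X_{n+1},\dots,X_k]=[X_1,\dots,X_n]\hat Y$ and that the columns of $\hat Y$ sum to one.
Hence this field is generated by $\hat q$, the $X_{il}$ with $i\leq n$ and $l<n$, and the entries of $Y$.
These generators number $n+n(n-1)+(n-1)d=n+(n-1)k$, so they are algebraically independent.
This proves the lemma.

\begin{thebibliography}{99}

\bibitem{survey}
L.~Ballotta, G.~Joseph, W.~Abbas, S.~M. Fosson, C.~R. Murthy, M.~Nagahara, A.~Olshevsky, K.~Poe, and R.~Vidal, ``Sparsity in control problems: Recent trends and open challenges,'' arXiv:2610.09787, 2026.

\bibitem{NQN}
M.~Nagahara, D.~E. Quevedo, and D.~Ne\v{s}i\'{c}, ``Maximum hands-off control: a paradigm of control effort minimization,'' \emph{IEEE Trans. Autom. Control}, vol.~61, no.~3, pp. 735--747, 2016.

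\bibitem{IK}
T.~Ikeda and K.~Kashima, ``On sparse optimal control for general linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~5, pp. 2077--2083, 2019.

\bibitem{Ikeda}
T.~Ikeda, ``Non-convex optimization problems for maximum hands-off control,'' arXiv:2402.10402, 2024.

\bibitem{NOQ}
M.~Nagahara, J.~{\O}stergaard, and D.~E. Quevedo, ``Discrete-time hands-off control by sparse optimization,'' \emph{EURASIP J. Adv. Signal Process.}, art.~76, 2016.

\bibitem{CS}
R.~Chartrand and V.~Staneva, ``Restricted isometry properties and nonconvex compressive sensing,'' \emph{Inverse Problems}, vol.~24, no.~3, 035020, 2008.

\bibitem{MG}
M.~V. Marmary and C.~Grussler, ``Tractable downfall of basis pursuit in structured sparse optimization,'' arXiv:2503.19126, 2025.

\bibitem{FM}
G.~M. Fung and O.~L. Mangasarian, ``Equivalence of minimal $\ell_0$- and $\ell_p$-norm solutions of linear equalities, inequalities and linear programs for sufficiently small $p$,'' \emph{J. Optim. Theory Appl.}, vol.~151, pp. 1--10, 2011.

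\bibitem{ABGL}
W.~Alt, R.~Baier, M.~Gerdts, and F.~Lempio, ``Error bounds for Euler approximation of linear-quadratic control problems with bang-bang solutions,'' \emph{Numer. Algebra Control Optim.}, vol.~2, no.~3, pp. 547--570, 2012.

\bibitem{SW}
C.~Schneider and G.~Wachsmuth, ``Regularization and discretization error estimates for optimal control of ODEs with group sparsity,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~24, no.~2, pp. 811--834, 2018.

\bibitem{MN}
P.~Merino and A.~Nenjer, ``Numerical approximation of regularized non-convex elliptic optimal control problems by the finite element method,'' arXiv:2209.11384, 2022.

\bibitem{Ax}
J.~Ax, ``On Schanuel's conjectures,'' \emph{Ann. of Math.}, vol.~93, pp. 252--268, 1971.

\bibitem{KM}
D.~Y. Kleinbock and G.~A. Margulis, ``Flows on homogeneous spaces and Diophantine approximation on manifolds,'' \emph{Ann. of Math.}, vol.~148, pp. 339--360, 1998.

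\bibitem{Fel}
U.~Felgenhauer, ``On stability of bang-bang type controls,'' \emph{SIAM J. Control Optim.}, vol.~41, no.~6, pp. 1843--1867, 2003.

\bibitem{Kle}
D.~Kleinbock, ``An `almost all versus no' dichotomy in homogeneous dynamics and Diophantine approximation,'' \emph{Geom. Dedicata}, vol.~149, pp. 205--218, 2010. Numbering as in arXiv:0904.1614.

\bibitem{BKM}
V.~Beresnevich, D.~Kleinbock, and G.~Margulis, ``Non-planarity and metric Diophantine approximation for systems of linear forms,'' \emph{J. Th\'eor. Nombres Bordeaux}, vol.~27, no.~1, pp. 1--31, 2015.

\bibitem{CXY}
X.~Chen, F.~Xu, and Y.~Ye, ``Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization,'' \emph{SIAM J. Sci. Comput.}, vol.~32, no.~5, pp. 2832--2852, 2010.

\bibitem{BV}
R.~Beier and B.~V\"ocking, ``Typical properties of winners and losers in discrete optimization,'' \emph{SIAM J. Comput.}, vol.~35, no.~4, pp. 855--881, 2006.

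\end{thebibliography}
\end{document}
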